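\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hel}{\mathsf h}
\newcommand{\ab}{\bar\alpha}
\newcommand{\cV}{\mathcal V}
\newcommand{\tar}{\rho_{\mathrm{tar}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Rates for Offline Multi-task Transfer RL\\ under Partial Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline representation transfer in low-rank MDPs. A learner holds $N$ episodes from each of $K$ source tasks and $n$ episodes from a target task, where $n$ is too small to identify the representation. Bose, Du and Fazel penalize a pointwise bound on the representation error and obtain a source error of order $N^{-1/(4d)}$ in rank $d$. Known $N^{-1/2}$ bounds assume that the sources reach every state and that pointwise error is controlled by average error.

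We obtain the rate $N^{-1/2}$ when the data cover only the policy we compete with, and our target sample complexity does not depend on the size of the model classes. Our penalty is a log-optimal mixture of the errors that are consistent with the source data. It need not be valid pointwise, but it is valid on average along every policy. A lower bound shows that in the few-shot regime the resulting rate is optimal, up to logarithms, in every parameter except the rank and the horizon. The source sample complexity is proportional to the product of the source coverage coefficient, the target coverage coefficient, the number of actions and the cube of the task-relatedness coefficient.
\end{abstract}

\section{Introduction}
Pre-training is meant to make a new task cheap. In a low-rank MDP, learning a task from scratch takes a number of episodes that grows with $\log|\Phi|$, where $\Phi$ is the class of candidate representations. If related tasks supply the representation, a number of episodes polynomial in the rank should be enough.

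When all data are offline, the learnt representation is reliable only where the sources have been. The learner must keep its policy away from the remaining region and must distrust target samples that fall there. \citet{bose} do both with a bound on the representation error that holds at every state-action pair. Such a bound is expensive. Their sample complexity is exponential in the rank, and we show that every pointwise bound can stay vacuous until $N$ is of order $|\Phi|$. Pessimism over a whole model class avoids pointwise bounds, but its usual analysis puts $\log|\Phi|$ back into the target sample size. This leads to our question:

\medskip
\emph{How much source data does few-shot offline transfer need when only one good policy is covered?}
\medskip

Let $A$ be the number of actions, $\ab$ the task-relatedness coefficient, $C_S$ and $C_T$ the source and target coverage coefficients, and $\Upsilon$ the class of next-state features. Up to logarithms and polynomial factors in the rank and horizon, we show that the minimax suboptimality is
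\begin{equation}\label{eq:rate}
\min\left\{1,\ \sqrt{\frac{C_T}{n}}+\sqrt{\frac{C_S\,C_T\,A\,\ab^3\,(\log|\Phi|+K\log|\Upsilon|)}{KN}}\right\}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item We compute from the source data an uncertainty measure that controls the representation error on average along every target policy (cf.\ Theorem~\ref{thm:rep}). It is never much larger than the measure of \citet{bose}, and it has parametric size on every distribution that the sources cover (cf.\ Corollary~\ref{cor:size}).
\item We prove a data-dependent suboptimality bound with no coverage assumption (cf.\ Theorem~\ref{thm:main}). Compared with Theorem~2 of \citet{bose}, the worst case over models moves outside the expectation, the term for source coverage of the entire target dataset disappears, and target coverage is measured in the true representation.
\item We deduce the upper bound in \eqref{eq:rate}. The algorithm knows neither the behavior policies nor the coverage coefficients (cf.\ Corollary~\ref{cor:rate}).
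\item We prove the matching lower bound (cf.\ Theorem~\ref{thm:lower}). We also show that pointwise uncertainty cannot give this rate, and that our coverage condition cannot be weakened to coverage of one-step marginals (cf.\ Propositions~\ref{prop:point} and~\ref{prop:marg}).
\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Transfer in Low-rank MDPs:} We work in the model of \citet{bose}, whose results we number as in the first arXiv version. The other closest work is \citet{ishfaq}, which builds on \citet{cheng}. It obtains an $N^{-1/2}$ transfer error by assuming that each source behavior policy reaches every state, and that the distance between two models at any point is at most a constant times their average distance. We make neither assumption. \citet{agarwal23} handle average-case error with generative access to the sources and online access to the target, and they ask for lower bounds in the relatedness coefficient. \citet{sam} prove a quadratic lower bound in that coefficient and attain it with a generative model, at a cost proportional to the number of states. In our offline setting the right power turns out to be three.

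\medskip\noindent\textbf{Single Task Offline RL:} Our planner is a form of pessimistic value iteration \citep{jin}. \citet{ueharasun} and \citet{uehara} treat low-rank MDPs under partial coverage, with the log-size of the model class in the sample complexity of the task being solved. Down-weighting uncertain samples appears in corruption-robust RL \citep{ye}. We also use the known fact that one measure of small mass dominates all occupancies of a low-rank MDP, together with the device of truncating occupancies \citep{xie,huang,amortila}.

\medskip\noindent\textbf{Selective Prediction:} \citet{goldwasser} showed that a classifier can abstain rarely on the training distribution while erring rarely on an arbitrary test distribution. See \citet{kalai} for regression and \citet{goel} for imitation learning, where Hellinger disagreement is accumulated along a trajectory. This idea motivates both our penalty and our hard instances. The distributional guarantees of \citet{goldwasser} and \citet{goel} use a test sample that grows with the complexity of the class, which a few-shot learner does not have. Our penalty uses no target samples. Its defining inequality is the optimality condition of the log-optimal portfolio \citep{bell}.

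\section{Preliminaries}
All tasks are episodic MDPs with horizon $H$, state space $\mathcal S$ and a finite set of $A$ actions. We write $x=(s,a)$ and identify laws on $\mathcal S$ with their densities under a fixed $\sigma$-finite measure. The target has unknown kernels $P_h$, known rewards $r_h(x)\in[0,1]$ and a known initial law $d_1$. For a policy $\pi$, which may depend on the history, $\E_\pi$ is expectation in the target, $d_h^\pi$ is the law of $x_h$, and $V^\pi=\E_\pi\sum_hr_h(x_h)$. We bound $V^\pi-V^{\wh\pi}$ for every comparator $\pi$, including an optimal one. We write $P_hy(x)=\int P_h(s'|x)y(s')\,ds'$ and $a\wedge b=\min\{a,b\}$, and $\clip_I$ is projection onto an interval $I$.

\begin{definition}[Low-Rank Model Class]
The classes $\Phi$ and $\Upsilon$ are finite. Each $\phi\in\Phi$ maps state-action pairs to the unit ball of $\R^d$. Each $\mu\in\Upsilon$ maps $\mathcal S$ to $\R^d$ and satisfies $\|\int g\mu\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$. Every product $\phi(x)^\top\mu(s')$ is a transition kernel.
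\end{definition}

\begin{assumption}[Common Representation]\label{as:rep}
Source $i\in[K]$ has kernels $P_{i,h}=\phi_h^{*\top}\mu^*_{i,h}$ with $\phi^*_h\in\Phi$ and $\mu^*_{i,h}\in\Upsilon$. The target has kernels $P_h=\phi_h^{*\top}\mu_h^*$.
\end{assumption}

\begin{assumption}[Pointwise Linear Span, \citealp{agarwal23}]\label{as:span}
We have $\mu_h^*(s')=\sum_i\alpha_{i,h}(s')\mu^*_{i,h}(s')$ for unknown functions $\alpha_{i,h}$ with a known bound $|\alpha_{i,h}|\le\alpha_{\max}$.
\end{assumption}

The relatedness coefficient is $\ab=K\alpha_{\max}$. Integrating $P_h\le\alpha_{\max}\sum_iP_{i,h}$ shows that $\ab\ge1$. The learner sees $N$ episodes $(x_h^{i,\tau},s_{h+1}^{i,\tau})_h$ from each source and $n\ge H$ episodes $(x_h^\tau,s_{h+1}^\tau)_h$ from the target.

\begin{assumption}[Compliance]\label{as:comp}
List the source data first and then the target episodes in order. Conditionally on everything listed earlier, each next state is drawn from the kernel of its task at the current state-action pair, and each initial target state is drawn from $d_1$.
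\end{assumption}

Actions may thus be chosen adaptively or adversarially. The setting differs from that of \citet{bose} in three ways: compliance conditions on the whole past, values are averaged over $d_1$, and $A$ is finite. Theorem~\ref{thm:lower} shows that a dependence on $A$ is unavoidable. Fix $\delta\in(0,1)$ and set
\[
L=\log\frac{4H|\Phi||\Upsilon|^K}{\delta},\qquad M=2\ab dA,\qquad \gamma=\frac1{nHM}.
\]

\section{Representation Learning}
\subsection{Fitting a Joint Representation}
A model $f=(\phi,\mu_1,\dots,\mu_K)\in\mathcal F=\Phi\times\Upsilon^K$ has kernels $P_i^f=\phi^\top\mu_i$. Let $f_h^*$ be the true model at step $h$. Let $\wh f_h=(\wh\phi_h,\wh\mu_{1,h},\dots,\wh\mu_{K,h})$ maximize $\sum_{i,\tau}\log P_i^f(s_{h+1}^{i,\tau}|x_h^{i,\tau})$, and call its kernels $\wh P_{i,h}$. We use the squared Hellinger distance $\hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which satisfies $\hel^2\le\|p-q\|_1\le2\hel$. Define
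\[
\Delta^f_{i,h}(x)=\hel^2\big(P_i^f(\cdot|x),\wh P_{i,h}(\cdot|x)\big),\qquad
\cV_h=\Big\{f\in\mathcal F:\sum_{i,\tau}\Delta_{i,h}^f(x_h^{i,\tau})\le2L\Big\}.
\]
We call the data \emph{i.i.d.} if all episodes are independent and those of each task have a common law. In that case $\rho_{i,h}$ is the law of $x_h$ in source $i$, and $\tar$ is the law of a target episode. The next lemma is standard \citep[cf.][]{flambe}.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta/4$, $f_h^*\in\cV_h$ for all $h$. For i.i.d.\ data, with probability at least $1-\delta/4$, we have $\sum_i\E_{\rho_{i,h}}\Delta^f_{i,h}\le12L/N$ for all $h$ and $f\in\cV_h$.
\end{lemma}

\subsection{Averaged Uncertainty in the Learnt Representation}
If $f$ were the true model, the transfer error at $x$ would be controlled by $e_{h,f}(x)>0$, where
\[
e_{h,f}^2(x)=1\wedge\Big(\gamma+\frac{4\ab^2}K\sum_i\Delta^f_{i,h}(x)\Big).
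\]
A pointwise bound takes the maximum over $f\in\cV_h$ at each $x$. This maximum can be large everywhere even though each model errs on a tiny set. Algorithm~\ref{alg:unc} takes a mixture instead. The mixture is chosen against a measure $\sigma_h$ that nearly dominates the target's states under every policy.

To build $\sigma_h$ we use barycentric spanners. Every compact subset of $\R^d$ contains at most $d$ points such that each point of the set is a linear combination of them with coefficients in $[-1,1]$ \citep{ak}.

\begin{algorithm}[ht]
\caption{Log-Optimal Uncertainty}\label{alg:unc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\wh f_h$ and $\cV_h$ for $h\in[H]$. Set $\sigma_1=d_1$.
\FOR{$h=1,\dots,H$}
\STATE Let $v_h$ maximize $\int\sigma_h(s)\sum_a\log v(s,a)\,ds$ over $v$ in the convex hull of $\{e_{h,f}^2:f\in\cV_h\}$.
\STATE Let $\{b_k\}$ be a barycentric spanner of the closure of the range of $\wh\phi_h$.
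\STATE Set $\sigma_{h+1}(s)=2\alpha_{\max}\sum_{i,k}b_k^\top\wh\mu_{i,h}(s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $e_h=e_{h,f_h^*}$. Along an episode, let $U_h=\sum_{j\le h}v_j(x_j)$ be the accumulated uncertainty.

\begin{theorem}[Representation Transfer Error]\label{thm:rep}
Under Assumptions~\ref{as:rep}--\ref{as:comp}, with probability at least $1-\delta/4$, the following hold for every $h$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The map $\mu'_h=\sum_i\alpha_{i,h}\wh\mu_{i,h}$ satisfies $1\wedge\|\wh\phi_h(x)^\top\mu_h'-P_h(\cdot|x)\|_1\le e_h(x)$ for all $x$.
\item Every policy $\pi$ satisfies $\E_\pi[e_h^2(x_h)/U_h]\le hM$.
\item For every law $\rho$, both $\E_\rho v_h$ and $\E_\rho e_h^2$ are at most $\max_{f\in\cV_h}\E_\rho e_{h,f}^2$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch:} Optimality of $v_h$ bounds the $\sigma_h$-integral of $\sum_ae_{h,f}^2/v_h$ by $M$ for all $f\in\cV_h$ at once. The target kernel exceeds $\sigma_{h+1}$ by a total mass of at most $e_h^2$. A trajectory therefore either stays under the measures $\sigma_j$, or escapes at a step whose error we already control. Appendix~\ref{app:rep} gives the details.

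\begin{corollary}\label{cor:size}
(a) Fix $x$, $h$ and radii $\nu_i\ge0$. Let $D_i$ be the fraction of step-$h$ points $x'$ of source $i$ with $\max_{\phi\in\Phi}\|\phi(x)-\phi(x')\|_1\le\nu_i$. On every dataset,
\[
v_h(x)\le\max_{f\in\cV_h}e_{h,f}^2(x)\le\gamma+\frac{4\ab^2}{K}\Big(\frac{6L}{N\min_iD_i}+12\sqrt d\sum_i\nu_i\Big).
\]
(b) On the second event of Lemma~\ref{lem:mle}, every law $\rho$ with $\rho\le C_S\rho_{i,h}$ for all $i$ satisfies
\[
\E_\rho v_h\le\max_{f\in\cV_h}\E_\rho e_{h,f}^2\le\gamma+\zeta,\qquad\text{where }\zeta=\frac{48C_S\ab^2L}{KN}.
\]
\end{corollary}

\citet{bose} choose radii with $\sum_i\nu_i=L/(Nd\min_iD_i)$, up to the confidence level inside $L$. The bound in (a) is then at most $\gamma$ plus $18$ times the square of the bound in their Theorem~1.\footnote{Their definition lets the set of neighbors depend on $\phi$. Their proof needs the same neighbors for $\wh\phi_h$ and $\phi_h^*$, so we use a common set.} Part (b) has no analogue for pointwise bounds, by Proposition~\ref{prop:point}.

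\section{Representation Transfer in the Target Task}
Algorithm~\ref{alg:plan} uses $v_h$ twice. It weights the target samples, because Theorem~\ref{thm:rep}(b) applies to whatever policy collected them. It also penalizes the planner, because the same control applies to the policy we return.

Let $Z_h=\{\sum_i\int g_i\wh\mu_{i,h}:\|g_i\|_\infty\le\alpha_{\max}\}$, a subset of the ball of radius $2\ab\sqrt d$. Let $\Theta_h\subseteq Z_h$ be a $\sqrt\gamma$-net of size at most $(1+4\ab\sqrt{d/\gamma})^d$. Define
\begin{gather*}
\mathcal G_h=\{\clip_{[-1,2]}(\wh\phi_h^\top\theta):\theta\in\Theta_h\},\qquad
\mathcal E=\{2^k\sqrt M:k=0,1,\dots,\lceil\log_2(1/\gamma)\rceil\},\\
\beta=d\log\big(1+4\ab\sqrt{d/\gamma}\big)+\log(8H|\mathcal E|/\delta)=\wt O(d).
\end{gather*}
Split the target episodes into consecutive blocks $\mathcal B_H,\dots,\mathcal B_1$ of size $m=\lfloor n/H\rfloor$, with $\mathcal B_H$ first. For $\tau\in\mathcal B_h$, let $U_h^\tau$ be the value of $U_h$ in episode $\tau$, and put
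\[
\omega_\tau=\frac1{\beta+mHM\,U_h^\tau},\qquad \|g\|_h^2=\sum_{\tau\in\mathcal B_h}\omega_\tau g(x_h^\tau)^2 .
\]

\begin{algorithm}[ht]
\caption{Weighted Pessimistic Transfer}\label{alg:plan}
\begin{algorithmic}[1]
\FOR{$\eta\in\mathcal E$}
\STATE Set $\wh V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE Set $y_h=\wh V_{h+1}/H$. Let $\wh g_h$ minimize $\sum_{\tau\in\mathcal B_h}\omega_\tau\big(g(x_h^\tau)-y_h(s_{h+1}^\tau)\big)^2$ over $g\in\mathcal G_h$.
\STATE Set $\underline g_h(x)=\min\{g(x):g\in\mathcal G_h,\ \|g-\wh g_h\|_h\le15\}$.
\STATE Set $\wh Q_h=\clip_{[0,H-h+1]}\big(r_h+H\underline g_h-H\eta v_h\big)$.
\STATE Let $\pi_h^\eta$ be greedy for $\wh Q_h$, and set $\wh V_h(s)=\max_a\wh Q_h(s,a)$.
\ENDFOR
\STATE Set $\underline V^\eta=\E_{d_1}\wh V_1-3H^2M/\eta$.
\ENDFOR
\STATE \textbf{Return} $(\wh\pi,\underline V)=(\pi^\eta,\underline V^\eta)$ for the $\eta$ that maximizes $\underline V^\eta$.
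\end{algorithmic}
\end{algorithm}

The analysis measures target coverage by a truncated leverage score in the true features:
\begin{equation}\label{eq:gamma}
\Gamma_h(x)=\sup\Big\{1\wedge|\phi_h^*(x)^\top w|\ :\ w\in\R^d,\ \big\|1\wedge|\phi_h^{*\top}w|\big\|_h\le40\Big\}.
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, we have $f_h^*\in\cV_h$ for all $h$, and for all $h$ and $\eta$, pointwise,
\[
P_hy_h-3e_h-2\Gamma_h\le\underline g_h\le P_hy_h+2e_h .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:rep}--\ref{as:comp}, with probability at least $1-\delta/2$, the output of Algorithm~\ref{alg:plan} satisfies $\underline V\le V^{\wh\pi}$ and, simultaneously for all policies $\pi$,
\[
V^\pi-V^{\wh\pi}\le V^\pi-\underline V\le
\underbrace{7H^2\sqrt M\,\epsilon(\pi)}_{\text{\rm source coverage of }\pi}
+\underbrace{2H\sum_{h=1}^H\E_\pi\Gamma_h(x_h)}_{\text{\rm target coverage of }\pi},
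\qquad \epsilon(\pi)^2=\frac1H\sum_{h=1}^H\max_{f\in\cV_h}\E_\pi e_{h,f}^2(x_h).
\]
\end{theorem}

We compare this with the three factors in Theorem~2 of \citet{bose}.
\begin{enumerate}[itemsep=0pt]
\item \textbf{Source coverage of the comparator.} The maximum over models is now outside $\E_\pi$. This costs a factor $\sqrt M$ and removes the exponential dependence on $d$.
\item \textbf{Source coverage of the target data.} Their bound pays for the average uncertainty of all target samples. Ours has no such term. An episode that the sources do not cover receives a small weight and affects the other weights only through the block size.
\item \textbf{Target coverage of the comparator.} Only $\phi_h^*$ appears in $\Gamma_h$, so the target data need not cover the other members of $\Phi$.
\end{enumerate}

\begin{remark}\label{rem:min}
Pessimistic value iteration with a valid pointwise penalty also returns a lower bound on the value of its policy, and its suboptimality bound holds for that lower bound \citep[proof of Theorem~4.2]{jin}. Run both methods and keep the policy with the larger lower bound. On the intersection of the two success events, this policy satisfies the smaller of the two suboptimality bounds.
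\end{remark}

\subsection{Partially Explored Source and Target Datasets}
We ask that some part of the target data both represents $\pi$ and stays where the sources have been. The learner does not know which part this is.

\begin{definition}[Partial Coverage]\label{def:cov}
For i.i.d.\ data, $\pi$ is \emph{$(C_S,C_T)$-covered} if for each $h$ there is a law $\mathsf Q_h$ of $(x_1,\dots,x_h)$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mathsf Q_h\le C_T\tar$ as laws of $(x_1,\dots,x_h)$;
\item for all $i$ and $j\le h$, the law of $x_j$ under $\mathsf Q_h$ is at most $C_S\rho_{i,j}$;
\item the law of $x_h$ under $\mathsf Q_h$ is $d_h^\pi$.
\end{enumerate}
It is \emph{$(C_S,C_T,\kappa)$-covered in features} if, in place of (iii), $\E_{\mathsf Q_h}[\phi_h^*\phi_h^{*\top}]\succeq\kappa I$ and $d_h^\pi\le C_S\rho_{i,h}$ for all $i$.
\end{definition}

For example, $\pi$ is $(C_S,C_T)$-covered if $d_h^\pi\le C_S\rho_{i,h}$ for all $i,h$ and each target episode follows $\pi$ with probability $1/C_T$. The remaining episodes may go anywhere. As a second example, suppose the target marginals satisfy $d_h^\pi\le C_T\rho_{\mathrm{tar},h}$ and $\rho_{\mathrm{tar},h}\le B\rho_{i,h}$. Reweighting $\tar$ by $d_h^\pi/\rho_{\mathrm{tar},h}$ shows that $\pi$ is $(BC_T,C_T)$-covered. The feature version accommodates eigenvalue conditions such as Assumption~5 of \citet{bose}.

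\begin{corollary}\label{cor:rate}
Let the data be i.i.d.\ and fix $\pi$. Put $D=d$ if $\pi$ is $(C_S,C_T)$-covered, and $D=\kappa^{-2}$ if it is $(C_S,C_T,\kappa)$-covered in features. With probability at least $1-\delta$, for an absolute constant $c$,
\[
V^\pi-V^{\wh\pi}\le cH^{5/2}\sqrt{\frac{D\beta\,C_T}{n}}+cH^3\sqrt{\frac{Dd\,C_SC_TA\,\ab^3L}{KN}}.
\]
\end{corollary}

In the first case, error $\varepsilon$ is therefore reached with
\[
n=\wt O\Big(\frac{d^2H^5C_T}{\varepsilon^2}\Big),\qquad KN=O\Big(\frac{d^2H^6\,C_SC_TA\,\ab^3L}{\varepsilon^2}\Big).
\]
In comparison, the proof of Corollary~2 of \citet{bose} gives a sum of terms that requires $N$ of order $\varepsilon^{-4d}$. It assumes a density lower bound on the whole feature ball for every $\phi\in\Phi$, a hypothesis of a different kind from ours. Our target term has an extra factor $\sqrt H$, which comes from splitting the data.

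\section{Lower Bounds}
We first show that Corollary~\ref{cor:rate} is sharp in the few-shot regime, where $n$ is small compared with $\log|\Phi|$.

\begin{theorem}\label{thm:lower}
Let $K,\ab,C_T$ be positive multiples of $4$ with $C_T\ge32$. Let $C_S\ge\ab$, let $A\ge3$ be odd, and let $n,N,F,G$ be positive integers with $G\ge K^2$ and $\log F\ge4(n+1)\log(\ab AC_T)$. There are classes with $d=H=3$, $|\Phi|=F$ and $|\Upsilon|=4G+1$ for which the following holds. For every learner there are an instance satisfying Assumptions~\ref{as:rep}--\ref{as:comp}, with i.i.d.\ data from Markov behavior policies, and a $(C_S,C_T)$-covered policy $\pi$, such that $\E[V^\pi-V^{\wh\pi}]$ is at least a positive absolute constant times \eqref{eq:rate}.
\end{theorem}

\noindent\emph{Proof Sketch:} The learner must find one sign. The true representation reverses that sign on a hidden set of state-action pairs, whose density is about $1/(\ab AC_T)$. Half of the informative target samples lie in this set and cancel the other half. Only the sources can locate the set. They visit it with probability about $1/(C_S\ab AC_T)$, and their signal is about $\ab$ times weaker than the target's.

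\medskip
The next result shows why we gave up pointwise validity.

\begin{proposition}\label{prop:point}
For every $N$ there are classes with $d=2$, $|\Phi|=4N+9$ and $|\Upsilon|=1$, and a family of instances with $K=A=H=1$ and target equal to source, with the following property. Suppose a rule maps the source data to $\wh\phi\in\Phi$ and a function $u\ge0$. Suppose that on each instance, with probability at least $3/4$, some $\mu'$ satisfies $\frac12\|\wh\phi(s)^\top\mu'-P_1(\cdot|s)\|_1\le u(s)$ for all $s$. Then on some instance $\E\,\E_{s\sim d_1}u(s)\ge1/4$.
\end{proposition}

On these instances, Corollary~\ref{cor:size}(b) gives $\E_{d_1}v_1\le\gamma+O(\log(N/\delta)/N)$. Finally, Definition~\ref{def:cov} constrains the path by which a useful target sample is reached. Some such constraint is necessary.

\begin{proposition}\label{prop:marg}
For all $n,N$ there are classes with $d=K=\ab=4$, $H=A=3$ and $\log(|\Phi||\Upsilon|)=O(n\log(N+8))$ for which the following holds. Every learner has $\E[V^{\pi^*}-V^{\wh\pi}]\ge1/16$ on some instance with i.i.d.\ data in which an optimal policy $\pi^*$ satisfies $d_h^{\pi^*}\le8\rho_{i,h}$ and $d_h^{\pi^*}\le8\rho_{\mathrm{tar},h}$ for all $i,h$.
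\end{proposition}

\section{Conclusion}
An uncertainty measure that is valid on average along every policy is enough for offline representation transfer. It gives parametric rates under partial coverage and keeps the size of the model classes out of the target sample complexity. In the few-shot regime, these rates are optimal up to logarithms for fixed rank and horizon.

\medskip\noindent\textbf{Future Work.} Our results are statistical. The algorithms enumerate a version space and a net, and we do not know an oracle-efficient implementation. The optimal powers of $d$ and $H$ remain open. So does the minimax rate when $n$ exceeds $\log|\Phi|$, where the target data begin to identify the representation.

\appendix
\section{Proof of the MLE Guarantee}
We use the following standard bounds throughout. Let $X_k\in[0,1]$ be a finite adapted sequence with conditional means $\bar X_k$. Each of the inequalities
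\begin{equation}\label{eq:chern}
\sum_kX_k\le2\sum_k\bar X_k+u,\qquad \sum_k\bar X_k\le2\sum_kX_k+2u
\end{equation}
fails with probability at most $e^{-u}$. Indeed, $e^X\le1+2X$ and $e^{-X}\le1-X/2$ on $[0,1]$, so $\exp\sum(X_k-2\bar X_k)$ and $\exp\sum(\bar X_k/2-X_k)$ are supermartingales.

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
For densities $p,q$ we have $\E_p\sqrt{q/p}=1-\hel^2(p,q)/2\le e^{-\hel^2(p,q)/2}$. By compliance, for fixed $f$ and $h$, the product
\[
\prod_{i,\tau}\sqrt{\frac{P_i^f(s_{h+1}^{i,\tau}|x_h^{i,\tau})}{P_{i,h}(s_{h+1}^{i,\tau}|x_h^{i,\tau})}}\;
\exp\Big(\tfrac12\hel^2\big(P_i^f(\cdot|x_h^{i,\tau}),P_{i,h}(\cdot|x_h^{i,\tau})\big)\Big)
\]
has mean at most one. With probability at least $1-\delta/4$ it is at most $e^L$ for all $f$ and $h$. At $f=\wh f_h$ the likelihood ratio is at least one, so $f_h^*\in\cV_h$.

For the second claim, apply the second inequality of \eqref{eq:chern} with $u=2L$ to the values of $\hel^2/2$ between two fixed models. Take a union bound over $h$ and all pairs of models, using $H|\mathcal F|^2e^{-2L}\le\delta/4$. For the pair $(f,\wh f_h)$ with $f\in\cV_h$, this gives $N\sum_i\E_{\rho_{i,h}}\Delta_{i,h}^f\le4L+8L$.
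\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}
Fix source data with $f_h^*\in\cV_h$ for all $h$, and write $\Delta_{i,h}=\Delta_{i,h}^{f_h^*}$.

\subsection{Error Bounds before Escape}
Let $\wt P_h(s'|x)=P_h(s'|x)\wedge\sigma_{h+1}(s')$. Using auxiliary randomness, declare a transition from $x_h$ to $s_{h+1}$ an \emph{escape} with probability $1-\wt P_h(s_{h+1}|x_h)/P_h(s_{h+1}|x_h)$. Let $I_h$ be the indicator that none of the first $h-1$ transitions is an escape.

\begin{lemma}\label{lem:escape}
For all $x$, $\int(P_h-\wt P_h)(s'|x)\,ds'\le e_h^2(x)$. For every policy $\pi$, $\E_\pi[I_he_h^2(x_h)/v_h(x_h)]\le M$.
\end{lemma}
\begin{proof}
Each $b_k^\top\wh\mu_{i,h}$ is a probability density, since $b_k$ is a limit of values of $\wh\phi_h$ and $\wh\mu_{i,h}$ is integrable. Hence $\sigma_h\ge0$ and $A\int\sigma_h\le M$ for all $h$. The spanner property gives $\wh P_{i,h}(s'|x)\le\sum_kb_k^\top\wh\mu_{i,h}(s')$. Using $p\le2q+2(\sqrt p-\sqrt q)^2$, we obtain
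\[
P_h\le\alpha_{\max}\sum_iP_{i,h}\le\sigma_{h+1}+2\alpha_{\max}\sum_i\Big(\sqrt{P_{i,h}}-\sqrt{\wh P_{i,h}}\Big)^2 .
\]
The escape probability at $x$ is thus at most $1\wedge\frac{2\ab}K\sum_i\Delta_{i,h}(x)$. This is at most $e_h^2(x)$ because $\ab\ge1$.

The convex hull in Algorithm~\ref{alg:unc} is generated by finitely many functions with values in $[\gamma,1]$. So the maximizer exists, and we may differentiate under the integral. The derivative at $v_h$ in the direction $e_h^2-v_h$ is nonpositive, which gives
\[
\int\sigma_h(s)\sum_a\frac{e_h^2(s,a)}{v_h(s,a)}\,ds\le A\int\sigma_h\le M .
\]
For $g\ge0$ and $h\ge2$ we have $\E_\pi[I_hg(s_h)]=\E_\pi[I_{h-1}\wt P_{h-1}g(x_{h-1})]\le\int\sigma_hg$. For $h=1$ we have $\E_\pi g(s_1)=\int\sigma_1g$. Take $g(s)=\sum_ae_h^2(s,a)/v_h(s,a)$.
\end{proof}

\subsection{Error Bounds for the Target Task}
\begin{proof}[Proof of Theorem~\ref{thm:rep}]
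By $\|p-q\|_1\le2\hel(p,q)$ and Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\alpha_{\max}\sum_i\|\wh P_{i,h}(\cdot|x)-P_{i,h}(\cdot|x)\|_1\le\bar e_h(x):=\Big(\frac{4\ab^2}K\sum_i\Delta_{i,h}(x)\Big)^{1/2}.
\end{equation}
Since $\wh\phi_h^\top\mu_h'-P_h=\sum_i\alpha_{i,h}(\wh P_{i,h}-P_{i,h})$ and $e_h^2=1\wedge(\gamma+\bar e_h^2)$, part (a) follows.

For (b), split according to the first escape. As $e_h\le1$ and $U_h\ge v_j(x_j)$ for $j\le h$,
\[
\frac{e_h^2(x_h)}{U_h}\le I_h\frac{e_h^2(x_h)}{v_h(x_h)}+\sum_{j<h}\frac{I_j-I_{j+1}}{v_j(x_j)} .
\]
Given $I_j$ and the history up to $x_j$, the mean of $I_j-I_{j+1}$ is at most $I_je_j^2(x_j)$. By Lemma~\ref{lem:escape}, each of the $h$ terms therefore has mean at most $M$.

Part (c) holds because $v_h$ and $e_h^2$ both lie in the convex hull of $\{e_{h,f}^2:f\in\cV_h\}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:size}}
\begin{proof}
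Let $x'$ be one of the points counted by $D_i$. Every kernel $P=\phi^\top\mu$ of the class satisfies
\[
\hel^2\big(P(\cdot|x),P(\cdot|x')\big)\le\|P(\cdot|x)-P(\cdot|x')\|_1=\sup_{|g|\le1}\big(\phi(x)-\phi(x')\big)^\top\!\int g\mu\le2\sqrt d\,\nu_i .
\]
The triangle inequality for $\hel$ gives $\Delta^f_{i,h}(x)\le3\Delta^f_{i,h}(x')+12\sqrt d\,\nu_i$. Average over the $ND_i$ points $x'$, sum over $i$, and use the definition of $\cV_h$. This proves (a). Part (b) follows from $\sum_i\E_\rho\Delta_{i,h}^f\le12C_SL/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Condition on source data with $f_h^*\in\cV_h$ for all $h$. Fix $h$ and $\eta$. The function $y=y_h$ takes values in $[0,1]$ and is determined by the blocks that precede $\mathcal B_h$. Write $\clip=\clip_{[-1,2]}$.

\emph{Approximation.} To $\theta=\sum_i\int g_i\wh\mu_{i,h}\in Z_h$ associate $\theta^*=\sum_i\int g_i\mu_{i,h}^*$. By \eqref{eq:l1},
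\begin{equation}\label{eq:twin}
|\wh\phi_h^\top\theta-\phi_h^{*\top}\theta^*|\le\bar e_h,\qquad
|\clip(\wh\phi_h^\top\theta)-\clip(\phi_h^{*\top}\theta^*)|\le3\wedge\bar e_h\le3e_h .
\end{equation}
The choice $g_i=\alpha_{i,h}y$ gives $\phi_h^{*\top}\theta^*=P_hy$. Rounding this $\theta$ to the net gives $g^\circ\in\mathcal G_h$, determined before $\mathcal B_h$, with
\begin{equation}\label{eq:approx}
|g^\circ-P_hy|\le2\wedge(\bar e_h+\sqrt\gamma)\le2e_h .
\end{equation}

\emph{Misspecification on the sample.} The variables $\beta\omega_\tau e_h^2(x_h^\tau)$ lie in $[0,1]$. Given the earlier episodes, episode $\tau$ is generated by some policy. Theorem~\ref{thm:rep}(b) therefore bounds each conditional mean by $\beta hM/(mHM)\le\beta/m$. By \eqref{eq:chern}, except with probability $e^{-\beta}$,
\begin{equation}\label{eq:mis}
\|e_h\|_h^2\le3 .
\end{equation}

\emph{Noise.} Let $\xi_\tau=y(s_{h+1}^\tau)-P_hy(x_h^\tau)$. Given the data up to $x_h^\tau$, which determine $\omega_\tau$, this variable is centered and lies in an interval of length one. Fix $g\in\mathcal G_h$ and put $u=g-g^\circ$. By Hoeffding's lemma with parameter $2\beta$, except with probability $e^{-\beta}$,
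\begin{equation}\label{eq:noise}
\sum_\tau\omega_\tau u(x_h^\tau)\xi_\tau\le\frac\beta4\sum_\tau\omega_\tau^2u(x_h^\tau)^2+\frac12\le\frac14\|u\|_h^2+\frac12 .
\end{equation}
By the choice of $\beta$, \eqref{eq:mis} and \eqref{eq:noise} hold for all $h,\eta,g$ except with probability $\delta/4$.

\emph{Upper bound.} Take $u=\wh g_h-g^\circ$. Optimality of $\wh g_h$, followed by \eqref{eq:approx}--\eqref{eq:noise}, gives
\[
\|u\|_h^2\le2\sum_\tau\omega_\tau u(x_h^\tau)\big(\xi_\tau+(P_hy-g^\circ)(x_h^\tau)\big)\le\tfrac12\|u\|_h^2+1+4\sqrt3\,\|u\|_h .
\]
Hence $\|u\|_h\le15$, and so $\underline g_h\le g^\circ\le P_hy+2e_h$.

\emph{Lower bound.} Let $g=\clip(\wh\phi_h^\top\theta)\in\mathcal G_h$ satisfy $\|g-\wh g_h\|_h\le15$. The function $\ell=\phi_h^{*\top}\theta^*-P_hy$ is linear in $\phi_h^*$. Since $P_hy\in[0,1]$,
\[
1\wedge|\ell|\le|\clip(\phi_h^{*\top}\theta^*)-P_hy|\le2(1\wedge|\ell|).
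\]
The left inequality and \eqref{eq:twin}--\eqref{eq:mis} give $\|1\wedge|\ell|\|_h\le\|g-g^\circ\|_h+5\|e_h\|_h\le30+5\sqrt3\le40$. Thus $1\wedge|\ell|\le\Gamma_h$ everywhere. The right inequality and \eqref{eq:twin} now give $|g-P_hy|\le3e_h+2\Gamma_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conf} and fix $\eta$. By Lemma~\ref{lem:escape} and $e_h^2\le e_h$, we have $\underline g_h\le\wt P_hy_h+3e_h$. Also $3e_h-\eta v_h\le3e_h^2/(\eta v_h)$. Therefore
\[
\wh Q_h\le r_h+\wt P_h\wh V_{h+1}+\frac{3H}\eta\frac{e_h^2}{v_h},
\]
where clipping is harmless because the right side is nonnegative. Along $\pi^\eta$ we have $\wh V_h(s_h)=\wh Q_h(x_h)$ and $\E[I_h\wt P_h\wh V_{h+1}(x_h)]=\E[I_{h+1}\wh V_{h+1}(s_{h+1})]$. Multiply the display by $I_h$, take expectations and sum over $h$. Lemma~\ref{lem:escape} and $r_h\ge0$ give $\E_{d_1}\wh V_1\le V^{\pi^\eta}+3H^2M/\eta$. This says $\underline V^\eta\le V^{\pi^\eta}$.

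In the other direction, for all $x=(s,a)$,
\[
\wh V_h(s)\ge\wh Q_h(x)\ge r_h(x)+P_h\wh V_{h+1}(x)-H(3e_h+2\Gamma_h+\eta v_h)(x),
\]
where clipping is harmless because the right side is at most $H-h+1$. Sum along any policy $\pi$. Theorem~\ref{thm:rep}(c) and Cauchy--Schwarz give
\[
V^\pi-\underline V^\eta\le H^2\Big(3\epsilon(\pi)+\eta\,\epsilon(\pi)^2+\frac{3M}\eta\Big)+2H\sum_h\E_\pi\Gamma_h(x_h).
\]
Since $\sqrt\gamma\le\epsilon(\pi)\le1$, some $\eta\in\mathcal E$ equals $t\sqrt M/\epsilon(\pi)$ with $t\in[1,2]$. Then $t+3/t\le4$, so the bracket is at most $7\sqrt M\epsilon(\pi)$. Finally, $\underline V\ge\underline V^\eta$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}
Condition on source data in the second event of Lemma~\ref{lem:mle}, and fix $h$. For a prefix $z=(x_1,\dots,x_h)$, let $\omega(z)=1/(\beta+mHMU_h)$. By Corollary~\ref{cor:size}(b) and $mH^2M\gamma\le1\le\beta$,
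\[
\E_{\mathsf Q_h}[1/\omega]\le W:=2\beta+mH^2M\zeta .
\]
Put $r=\sqrt{DC_TW/m}$. Call $w$ \emph{feasible} if it satisfies the constraint in \eqref{eq:gamma}.

\begin{lemma}\label{lem:width}
Except with probability $e^{-\beta}$, $\E_\pi\Gamma_h(x_h)=O(r)$.
\end{lemma}
\begin{proof}
As $\Gamma_h\le1$, we may assume $r^2\le1/32$.

\emph{Case $D=d$.} We remove the truncation by bucketing, an idea used for sensitivity bounds by \citet{musco}. Let $B=\lceil W/r\rceil\le2W/r$ and $t=3200/B$. Choose $B$ disjoint buckets of $k=\lfloor m/B\rfloor$ episodes in $\mathcal B_h$, where $k=0$ is allowed. Define
\[
\psi(z)=\sqrt{\omega(z)}\,\one\{\omega(z)>t\}\,\phi_h^*(x_h),\qquad
\lambda_j(z)=\psi(z)^\top\Big(\psi(z)\psi(z)^\top+\sum_{\tau\in\text{bucket }j}\psi(z_\tau)\psi(z_\tau)^\top\Big)^{\dagger}\psi(z),
\]
where $\dagger$ is the pseudo-inverse. Then $\lambda_j(z)\in[0,1]$.

Let $w$ be feasible and $\ell=\phi_h^{*\top}w$. At least $B/2$ buckets satisfy $\sum_\tau\omega_\tau(1\wedge\ell(x_h^\tau)^2)\le t$. In such a bucket $j$, $\omega_\tau>t$ forces $|\ell(x_h^\tau)|<1$, so $\sum_\tau(\psi(z_\tau)^\top w)^2\le t$. Cauchy--Schwarz gives
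\[
(\psi(z)^\top w)^2\le\lambda_j(z)\big((\psi(z)^\top w)^2+t\big).
\]
If $\omega(z)>t$ and $\lambda_j(z)\le1/2$, it follows that $|\ell(x_h)|\le\sqrt{2\lambda_j(z)t/\omega(z)}\le t/\omega(z)+2\lambda_j(z)$. Otherwise this last sum is at least one. So in all cases it bounds $1\wedge|\ell(x_h)|$. Averaging over these buckets and taking the supremum over $w$ gives
\begin{equation}\label{eq:bucket}
\Gamma_h(x_h)\le\frac t{\omega(z)}+\frac4B\sum_{j=1}^B\lambda_j(z).
\end{equation}

If $z$ is an independent prefix drawn from $\tar$, then $\E\lambda_j(z)\le d/(k+1)\le dB/m$, because the $k+1$ leverage scores are exchangeable and sum to at most $d$. The independent variables $Y_j=\E_{z\sim\mathsf Q_h}\lambda_j(z)\in[0,1]$ thus have means at most $C_TdB/m$. By \eqref{eq:chern}, $\sum_jY_j\le2C_TdB^2/m+\beta$ except with probability $e^{-\beta}$. Integrating \eqref{eq:bucket} under $\mathsf Q_h$ gives
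\[
\E_\pi\Gamma_h(x_h)\le\frac{3200W+4\beta}B+\frac{8C_TdB}m=O(r).
\]

\emph{Case $D=\kappa^{-2}$.} Note that $\kappa\le1$, and let $\omega_0=\kappa/(2W)$. Markov's inequality gives $\mathsf Q_h(\omega<\omega_0)\le\kappa/2$. Hence $X=\one\{\omega\ge\omega_0\}\phi_h^*\phi_h^{*\top}$ satisfies $\E_{\tar}X\succeq\frac\kappa{2C_T}I$.

We use the matrix Chernoff bound \citep[Theorem~1.1]{tropp}: if $0\preceq X_\tau\preceq I$ are independent $d\times d$ matrices with $\sum\E X_\tau\succeq aI$, then $\sum X_\tau\succeq\frac a2I$ except with probability $de^{-a/8}$. Here $a=m\kappa/(2C_T)=W/(2\kappa r^2)\ge16\beta$, so this probability is at most $e^{-\beta}$.

If $w$ is feasible, so is $w'=w/\max\{1,\|w\|_2\}$, and no truncation occurs for $w'$. Thus $\omega_0\frac a2\|w'\|_2^2\le1600$, that is, $\|w'\|_2^2\le12800\,r^2$. It remains to note that $1\wedge|\phi_h^*(x)^\top w|\le\|w'\|_2$ for all $x$.
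\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In both cases $d_h^\pi\le C_S\rho_{i,h}$, so $M\epsilon(\pi)^2\le1/(nH)+M\zeta$. Since $m\ge n/(2H)$, we have $r^2\le DC_T(4H\beta/n+H^2M\zeta)$. Substitute these bounds and Lemma~\ref{lem:width} into Theorem~\ref{thm:main}, and use $M\zeta=96\,dAC_S\ab^3L/(KN)$. The total failure probability is at most $\delta/2+\delta/4+He^{-\beta}\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the second-moment method for mixtures \citep{ingster}. As in \citet{foster}, a large state space hides the structure of the instance.

\subsection{The Instances}
Put $R=\ab/4$, $T=C_T/4\ge8$, $A'=(A-1)/2$, $\mathcal U=[R]\times[A']\times[T]$ and $q=1/|\mathcal U|$. Define
\[
t_1^2=\frac{R^2C_S(\log F+K\log G)}{36\,qKN},\qquad t_2^2=\frac T{24n},\qquad t=\tfrac14\wedge\max\{t_1,t_2\},\qquad\lambda=\frac tR .
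\]
Since $R^2/q\ge\ab^3AC_T/768$ and $\log(4G+1)\le2\log G$, it suffices to prove a lower bound of $t/8$.

\emph{States and actions.} There is an idle action, with sign $y=0$, and there are active actions $(k,y)\in[A']\times\{\pm1\}$. Layer~1 is a single state. Layer~2 consists of the triples $(j,u,c)\in[J]\times\mathcal U^F\times[R]$, where $J=16(KN+n+1)^2$. Layer~3 consists of the vectors $z=(z_0,\dots,z_G)\in\{\pm1\}^{G+1}$. The only reward is $(1+z_0)/2$ at step~3. Let $p_2$ and $p_3$ be the uniform laws on layers 2 and 3.

\emph{Classes.} Let $f\in[F]$. At a layer-2 state with an active action, put $o_f=\one\{u_f=(c,k,1)\}$ and
\[
\phi_f=\tfrac1{\sqrt3}\big(1,\ y,\ y(o_f-q)\big).
\]
At all other state-action pairs, put $o_f=0$ and $\phi_f=(1,0,0)/\sqrt3$. Let $\Phi=\{\phi_f\}$. The class $\Upsilon$ consists of $\mu_0=\sqrt3\,(p_2,0,0)$ and the $4G$ maps
\[
\mu_{\varsigma,\varsigma',l}(z)=\sqrt3\,p_3(z)\,(1,\ \varsigma\lambda z_0,\ \varsigma'\lambda z_l),\qquad\varsigma,\varsigma'\in\{\pm1\},\ l\in[G].
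\]
As $\lambda\le1/4$, all products are kernels. The bound $\|\int g\mu\|_2\le\sqrt3$ follows from Bessel's inequality.

\emph{Hidden parameters.} Draw independently and uniformly a sign $\theta$, an index $f\in[F]$, indices $l_1,\dots,l_{K/4}\in[G]$, and pairs $(\bar c_j,\bar k_j)\in[R]\times[A']$ for $j\in[J]$. The representation is $\phi_f$. Write $u_f=(u_f^1,u_f^2,u_f^3)$, and call a layer-2 state \emph{marked} if $u_f^3=1$.

\emph{Step 1.} The sources use $\mu_0$. The target draws $(j,u)$ uniformly. It sets $c=u_f^1$ if $u_f^3=1$, and $c=\bar c_j$ otherwise. This law is at most $Rp_2$, so Assumption~\ref{as:span} holds with coefficients in $[0,R/K]$.

\emph{Step 2.} The sources form $K/4$ groups of four. Group $g$ uses $\mu_{\varsigma,\varsigma',l_g}$ with all four sign pairs. The target uses $\sqrt3\,p_3(z)(1,\theta t(1-2q)z_0,-2\theta tz_0)$, so its kernel is
\[
p_3(z)\big(1+\theta t\,y\,(1-2o_f)\,z_0\big).
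\]
Give source $(\varsigma,\varsigma',l_g)$ the coefficient $\frac1K\big(1+\varsigma\theta R(1-2q)-2\varsigma'\theta Rz_0z_{l_g}\big)$. Summing over sign pairs and groups recovers the target. Each coefficient is at most $(1+3R)/K\le\ab/K$ in absolute value, so Assumption~\ref{as:span} holds.

\emph{Step 3.} All tasks use $\mu_0$. This transition carries no information, and we ignore it.

\emph{Policies.} All policies below idle except as stated for step~2.
\begin{itemize}[itemsep=0pt]
\item At states with $c=\bar c_j$, the sources play each of $(\bar k_j,\pm1)$ with probability $R/C_S\le1/4$.
\item At marked states, the target behavior policy plays each of $(u_f^2,\pm1)$ with probability $1/4$. At unmarked states, it plays each of $(\bar k_j,\pm1)$ with probability $1/(4(T-1))$.
\item The comparator $\pi$ plays $(\bar k_j,\theta)$ at unmarked states.
\end{itemize}

\emph{Coverage.} Let $\mathsf Q_h$ be the prefix law of $\pi$. The target behavior policy takes the action of $\pi$ with probability at least $1/(4T)$, which gives (i). At step~2, the state law of $\pi$ is at most $Rp_2$, and at each state it reaches the sources take its action with probability at least $R/C_S$. At step~3, its state law is at most $\frac54p_3$, while each source's is at least $\frac12p_3$. This gives (ii), and (iii) is immediate.

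\subsection{Reduction to Testing}
Append to the data one independent layer-2 target state, at which the learnt policy is evaluated. Let $\mathbb P_\theta$ be the law of this observation given $\theta$, and let $\mathrm{TV}=\mathrm{TV}(\mathbb P_+,\mathbb P_-)$. The sign $y$ played by the learner is a randomized function of the observation, so $\E[\theta y]\le\mathrm{TV}$. The event $o_f=1$ requires a marked state, which has probability $1/T$. Hence
\[
V^\pi=\tfrac12+\tfrac t2\big(1-\tfrac1T\big),\qquad
\E V^{\wh\pi}=\tfrac12+\tfrac t2\E[\theta y(1-2o_f)]\le\tfrac12+\tfrac t2\big(\mathrm{TV}+\tfrac2T\big).
\]
If $\mathrm{TV}\le1/4$, the average suboptimality is at least $t/8$, and so is the suboptimality on some instance. We have $t\le t_1$ or $t\le t_2$, and we bound $\mathrm{TV}$ in each case.

\subsection{Bounding the Total Variation}
\emph{Case $t\le t_2$.} Reveal all hidden parameters except $\theta$. Only active target transitions depend on $\theta$, and a target episode is active with probability $1/T$. The Kullback--Leibler divergence is therefore $\frac nT\,t\log\frac{1+t}{1-t}\le3nt^2/T\le1/8$. Pinsker's inequality gives $\mathrm{TV}\le1/4$.

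\emph{Case $t\le t_1$.} Let $\wt{\mathbb P}_\theta$ be the law obtained by drawing a fresh pair $(\bar c,\bar k)$ for each episode and for the appended state. It can be coupled to agree with $\mathbb P_\theta$ unless an index $j$ repeats. So $\mathrm{TV}(\mathbb P_\theta,\wt{\mathbb P}_\theta)\le1/16$. Given $\theta$, $f$ and $l=(l_g)$, the episodes are now independent. We compare them with a product law $\mathbb P_0$ that does not depend on these parameters. For each factor we compute the \emph{cross moment}, meaning the $\mathbb P_0$-mean of the product of the likelihood ratios of $(\theta,f,l)$ and $(\theta,f',l')$.

Consider a target episode. The events ``active and marked'' and ``active and unmarked'' each have probability $1/(2T)$. On each of them $(c,k,y)$ is uniform, and the two biases of $z_0$ are opposite. On idle episodes $c$ and $z$ are uniform. Thus the law of $(c,a,z)$ does not depend on $\theta$ or $f$. Under $\mathbb P_0$, give $(c,a,z)$ this law and draw $(j,u)$ uniformly and independently. The likelihood ratio is $\Pr(u_f\mid c,a,z)/q\le1/q$. The cross moment is at most $1/q$ if $f=f'$. It equals one if $f\ne f'$, because $u_f$ and $u_{f'}$ are independent given $(c,a,z)$ under $\mathbb P_0$. The same holds for the appended state.

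Consider a source episode in group $g$. Its layer-2 state is uniform. Independently of the state, it is active with probability $2/C_S$, and then $(k,y)$ is uniform. Under $\mathbb P_0$, keep this law and draw $z$ from $p_3(z)(1+\varsigma\lambda yz_0)$. The likelihood ratio is
\[
1+\frac{\varsigma'\lambda\,y\,(o_f-q)\,z_{l_g}}{1+\varsigma\lambda yz_0}.
\]
Given $c$ and an active action, the variables $o_1,\dots,o_F$ are independent with mean $q$. The cross moment is therefore
\[
1+\one\{f=f',\,l_g=l_g'\}\,\frac2{C_S}\,\frac{q(1-q)\lambda^2}{1-\lambda^2}\le1+\one\{f=f',\,l_g=l'_g\}\,\frac{3q\lambda^2}{C_S}.
\]

Put $b=12Nq\lambda^2/C_S$. Each group has $4N$ episodes. Averaging over $(f,l)$ and $(f',l')$ gives
\begin{equation}\label{eq:chi}
\chi^2(\wt{\mathbb P}_\theta\,\|\,\mathbb P_0)\le\frac1F\;q^{-(n+1)}\Big(1+\frac{e^b-1}G\Big)^{K/4}.
\end{equation}
Since $t\le t_1$, we have $b\le\frac{\log F+K\log G}{3K}\le\max\{\frac{\log F}K,\frac{\log G}2\}$. If $b\le\frac{\log F}K$, the last factor in \eqref{eq:chi} is at most $e^{bK/4}\le F^{1/4}$. If $b\le\frac{\log G}2$, it is at most $(1+1/K)^{K/4}\le e^{1/4}\le F^{1/4}$. The hypothesis on $F$ gives $64\le q^{-(n+1)}\le F^{1/4}$. Thus $\chi^2\le F^{-1/2}$, and $\mathrm{TV}(\wt{\mathbb P}_\theta,\mathbb P_0)\le\frac12F^{-1/4}\le\frac1{128}$. Altogether $\mathrm{TV}\le\frac2{16}+\frac2{128}\le\frac14$. \qed

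\section{Proofs of Propositions~\ref{prop:point} and~\ref{prop:marg}}
\begin{proof}[Proof of Proposition~\ref{prop:point}]
Let $F=4(N+2)$, and let $d_1$ be uniform on $[F]$. The two coordinates of the only $\mu$ are point masses at two distinct states. Let $\phi_0\equiv(1,0)$. For $j\in[F]$, let $\phi_j$ agree with $\phi_0$ except that $\phi_j(j)=(0,1)$.

With indices modulo $F$, let $E_j$ be the event that $\wh\phi(j)\ne\wh\phi(j+1)$ or $u(j)+u(j+1)\ge1$. Under $\phi_j$, the kernels at $j$ and $j+1$ have disjoint supports. By the triangle inequality, $E_j$ then has probability at least $3/4$. The data laws under $\phi_0$ and $\phi_j$ are within total variation $N/F$. So under $\phi_0$ each $E_j$ has probability at least $3/4-N/F$. At most two indices satisfy $\wh\phi(j)\ne\wh\phi(j+1)$. Summing over $j$ gives $2\,\E\,\E_{d_1}u\ge3/4-(N+2)/F=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marg}]
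Use the construction of Appendix~\ref{app:lower} with $K=4$, $R=A'=G=J=1$, $t=\lambda=1/4$, $T=\max\{N,8\}$ and $F=T^{4(n+1)}$. We add a detour at step~1. Let $p^f$ be the equal mixture of $p_2$ conditioned on marked states and $p_2$ conditioned on unmarked states. Append $p^f$ as a fourth coordinate to every next-state feature, so that $|\Upsilon|=5F$. The active actions at the initial state get the feature $(0,0,0,1)$, and all other features get a fourth coordinate of zero. Idling at step~1 now earns reward~$1$. The normalization and Assumptions~\ref{as:rep} and~\ref{as:span} still hold.

The sources idle at steps 1 and 3 and act uniformly at step~2. With probability $1/2$, a target episode idles throughout. Otherwise it takes the detour, plays a uniform sign, and then idles. The optimal policy idles at steps 1 and 3 and plays $y=\theta(1-2\cdot\one\{\text{marked}\})$ at step~2. Its value is $\frac32+\frac t2$. Since $p^f\ge p_2/2$, its marginal at step~2 is at most $3$ times each source's and $8$ times the target's. At steps 1 and 3 the ratios are at most $5/2$.

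Draw $f$ and $\theta$ uniformly. After a detour, marked and unmarked states are equally likely. So the law of a target episode with $u$ deleted depends on neither $f$ nor $\theta$. As before, all cross moments equal one when $f\ne f'$. When $f=f'$, they are at most $T$ for a target episode and at most $1+1/T$ for a source episode. Hence $\chi^2\le F^{-1}T^{n+1}e^4\le F^{-1/2}$, and $\mathrm{TV}\le1/4$.

A learner earns at most $1$ after a detour and at least $1$ after idling, so we may assume that it idles at step~1. Its layer-2 state is then uniform and independent of the data and the parameters. Its expected value is at most $\frac32+\frac t2(\mathrm{TV}+\frac2T)$, so its expected suboptimality is at least $t/4=1/16$.
\end{proof}

\end{document}
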